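\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RQ}{\overline{\mathcal{R}}^{Q^\star}}

\title{The Price of Value Equivalence:\\ A Cube-Root Law for Compressing Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that cannot represent its environment may settle for a surrogate model with nearly the same values. Arumugam and Van Roy measure the cost of such a surrogate by a rate-distortion function. With $S$ states, $A$ actions and horizon $H$, they bound this cost by counting table entries: $\wt O(S^2A)$ bits to preserve Bellman updates and $\wt O(SAH)$ bits to preserve optimal action values. In this work, we determine both worst-case rate-distortion functions up to universal constants, for $S\ge4H^2$ and every distortion $D$ below a constant multiple of $H^2$. The first is $\Theta(S^2A\log(H^2/D))$, so counting is tight. The second has three regimes, and in the central one it equals
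\[
\Theta\Big(SA\,\big(H^2\log S/D\big)^{1/3}\Big).
\]
Thus the $H$ optimal action-value tables of any time-homogeneous problem can be stored to constant accuracy in $\wt O(SAH^{2/3})$ bits, and the exponent $2/3$ is exact. The same threshold is the capacity at which the capacity-sensitive regret bound for value-equivalent sampling can first be informative for all priors.
\end{abstract}

\section{Introduction}

The value equivalence principle \cite{grimm20,grimm21} holds that a model need only be accurate about the quantities used in planning. Its appeal is that such a model should be much smaller than the environment. Arumugam and Van Roy \cite{avr} made size precise through rate-distortion theory. Their algorithm, Value-equivalent Sampling for Reinforcement Learning (VSRL), targets the least informative model whose expected squared value error is at most $D$. The regret bounds they state have one term governed by the information in that model and another of order $H\sqrt D$ per episode.

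To read these bounds, one must know how quickly the information falls as $D$ grows. To our knowledge this has not been determined even for tabular Markov decision processes (MDPs). The available estimates quantize either the $S^2A$ transition probabilities or the $SAH$ optimal action values. Action values change by at most one per timestep, which gives the further estimate $O(SAH/\sqrt D)$. That saves a growing factor only when $D\gg1$, where a loss of $H\sqrt D$ per episode is no guarantee at all. So it is unclear whether any useful tolerance buys more than a logarithmic factor. The following example suggests how much one may hope for.

\begin{example}[A Carousel MDP]\label{ex}
A cycle of about $H$ states is divided into $n$ equal blocks. Each state in block $i$ pays a known reward $w_i\in\{0,1\}$. Each state-action pair off the cycle has its own unknown vector $B\in[0,1]^n$. It draws a block $j$ uniformly and, with probability $B_j$, places the agent at the start of that block. Otherwise the agent earns nothing.
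\end{example}

Viewed as a function of the time remaining, the action value of a pair reveals the correlations $Hn^{-2}\sum_jw_{i+j}B_j$. For a suitable pattern $w$, changing $B$ by a constant per coordinate changes one of these numbers by order $Hn^{-3/2}$ or more. A surrogate with error $\sqrt D$ must therefore retain about $n=(H^2/D)^{1/3}$ bits for each pair.

Our main result is that, apart from a logarithmic factor that we also identify, no MDP is harder to compress than the carousel. The example does not make this evident. Its successor states have known values. In general the successors' values are themselves being compressed, and their errors pass through $H$ rounds of maximization.

Sections \ref{sec:prelim} and \ref{sec:form} set up the problem. Section \ref{sec:rates} gives the rate-distortion functions and Section \ref{sec:regret} their consequences for VSRL. Related work, a discussion of scope and all proofs are in the appendix.

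\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless marked otherwise, and $\I$ denotes mutual information. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants. We use two classical facts.

\begin{fact}[Shannon lower bound for absolute error \cite{berger}]\label{f:slb}
If $B$ is uniform on $[0,1]^N$ and $\E\|B-\widehat B\|_1\le\alpha N$, then $\I(B;\widehat B)\ge N\log\frac1{2e\alpha}$.
\end{fact}

\begin{fact}[Birman and Solomjak \cite{bs}]\label{f:bs}
For every $\gamma>0$, the absolutely continuous functions $w:[0,1]\to\mathbb R$ with $w(0)=0$ and $\int_0^1(w')^2\le1$ can be covered by at most $e^{C/\gamma}$ balls of radius $\gamma$ in the supremum norm.
\end{fact}

\section{Problem Formulation}\label{sec:form}

We use the setting of \cite{avr}, with a state space $\mc S$ of size $S$, an action space $\mc A$ of size $A$ and a horizon $H\ge2$. An MDP $\mc M$ consists of rewards $r:\mc S\times\mc A\to[0,1]$ and a transition function $\mc T:\mc S\times\mc A\to\Delta(\mc S)$. Neither depends on the timestep. Let $\mathfrak M$ be the set of these MDPs. The initial state is fixed and matters only in Section \ref{sec:regret}.

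It is convenient to index optimal values by the number of steps remaining:
\[
q_0=0,\qquad v_t(s)=\max_aq_t(s,a),\qquad q_{t+1}(s,a)=r(s,a)+\ip{\mc T(\cdot\mid s,a)}{v_t}.
\]
Thus $Q^\star_h=q_{H-h+1}$. A prime or tilde marks the corresponding quantity in $\mc M'$ or $\wt{\mc M}$. The two distortion functions of \cite{avr} are
\[
d_{Q^\star}(\mc M,\wt{\mc M})=\max_{t\in[H]}\|q_t-\wt q_t\|_\infty^2,\qquad
d_{\Pi,\mc V}(\mc M,\wt{\mc M})=\sup_{\pi\in\Pi,\,V\in\mc V}\|\mc B^\pi_{\mc M}V-\mc B^\pi_{\wt{\mc M}}V\|_\infty^2.
\]
Here $\Pi$ is a class of stationary policies, $\mc V$ is a class of functions on $\mc S$, and $\mc B^\pi_{\mc M}$ is the Bellman operator of $\pi$ in $\mc M$.

Given a prior for the true MDP $\mc M^\star$, the rate-distortion function is
\[
\mc R^{Q^\star}(D)=\inf\big\{\I(\mc M^\star;\wt{\mc M}):\ \E\,d_{Q^\star}(\mc M^\star,\wt{\mc M})\le D\big\},
\]
where $\wt{\mc M}$ ranges over random elements of $\mathfrak M$. We define $\mc R^{\Pi,\mc V}(D)$ in the same way. The distortion-rate function $\mc D^{Q^\star}(R)$ is the infimum of the expected distortion subject to $\I(\mc M^\star;\wt{\mc M})\le R$. An overline, as in $\RQ(D)$, denotes the supremum over priors.

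In each episode, VSRL finds a channel attaining the rate-distortion function of its current posterior. It sends a posterior sample through that channel and follows an optimal policy of the output. Assuming a bound $\overline\Gamma$ on an information ratio, Corollary 2 of \cite{avr} states that the Bayesian regret over $K$ episodes is at most
\begin{equation}\label{eq:avr}
\sqrt{\overline\Gamma K\,\mc R^{Q^\star}(D)}+2K(H+1)\sqrt D.
\end{equation}
This expression motivates our questions, but none of our proofs relies on it.

\section{The Limits of Value-Equivalent Compression}\label{sec:rates}

\subsection{Preserving Optimal Action Values}

For $1\le\Lambda\le H$, define the continuous function
\[
\psi_\Lambda(D)=
\begin{cases}
H/\sqrt D, & D\ge H^2/\Lambda^2\quad\text{(coarse regime)},\\[2pt]
(H^2\Lambda/D)^{1/3}, & \Lambda/H\le D\le H^2/\Lambda^2\quad\text{(central regime)},\\[2pt]
H\big(1+\tfrac13\log\frac{\Lambda}{HD}\big), & D\le\Lambda/H\quad\text{(fine regime)}.
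\end{cases}
\]
In each regime the derivative of $\log\psi_\Lambda$ with respect to $\log\Lambda$ lies in $[0,\frac13]$. Hence
\begin{equation}\label{eq:compare}
\psi_\Lambda\le\psi_{\Lambda'}\le(\Lambda'/\Lambda)^{1/3}\psi_\Lambda\qquad\text{for }\Lambda\le\Lambda'.
\end{equation}

Our upper bound holds for every problem size and every prior.

\begin{theorem}\label{t:upper}
Let $\Lambda_+=\min\{H,\log(3SH)\}$. For all $S,A\ge1$ and $0<D\le H^2$, there is a set of at most $\exp(CSA\,\psi_{\Lambda_+}(D))$ MDPs such that every $\mc M\in\mathfrak M$ is within $d_{Q^\star}$-distortion $D$ of one of them. In particular, $\RQ(D)\le CSA\,\psi_{\Lambda_+}(D)$.
\end{theorem}

To see the source of the exponent, suppose that the decoder already knew $v_1,\dots,v_H$. We could describe a transition row by $k$ sampled successors, at a cost of $k\log S$. As a function of time, the sampling error has increments of size $k^{-1/2}$, so correcting it to accuracy $\sqrt D$ costs $H/\sqrt{kD}$. Balancing the two costs gives the cube root.

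The proof must remove the supposition. Sending the state values directly costs $SH/\sqrt D$, which is too much when there are few actions. Recomputing them from the approximate rows lets errors accumulate. We instead split each row into a sparse part and a part spread over many states. Errors do not accumulate if the decoder knows the averages of $v_t$ under the spread parts, and these averages are much cheaper to track than $v_t$ itself.

A refinement of Example \ref{ex}, with many cycles, gives the matching lower bound.

\begin{theorem}\label{t:lower}
Let $S\ge4H$, $A\ge1$ and $\Lambda_-=\min\{H,\log(S/H)\}$. For $0<D\le2^{-24}H^2$, we have $\RQ(D)\ge cSA\,\psi_{\Lambda_-}(D)$.
\end{theorem}

By \eqref{eq:compare}, the two bounds are within a factor $C(\log H)^{1/3}$ whenever $S\ge4H$. Up to the constant $4$, this is the whole range in which $SAH$ improves on $S^2A$. If $S\ge4H^2$, then $\Lambda_+\le3\Lambda_-$ and no gap remains.

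\begin{corollary}[Cube-root law]\label{c:main}
Let $S\ge4H^2$, $A\ge1$ and $\Lambda=\min\{H,\log S\}$. For all $0<D\le2^{-24}H^2$,
\[
\RQ(D)\asymp SA\,\psi_\Lambda(D).
\]
\end{corollary}

The count $SAH$ is therefore correct, up to the logarithm of the precision, as long as $D\le\Lambda/H$. Beyond that point tolerance yields a polynomial saving, which reaches $(H/\Lambda)^{1/3}$ at constant distortion.

\subsection{Long Horizons}

If accuracy is measured relative to the horizon, the same exponent holds when $H$ is far larger than $S$.

\begin{theorem}\label{t:long}
Let $1/H\le\varepsilon\le2^{-15}$, $S\ge\varepsilon^{-4}$ and $A\ge1$. Then
\[
cSA\min\{\varepsilon^{-1},\ \varepsilon^{-2/3}(\log S)^{1/3}\}\ \le\ \RQ(\varepsilon^2H^2)\ \le\ CSA\,\varepsilon^{-2/3}(\log(SH))^{1/3}.
\]
\end{theorem}

\subsection{Preserving Bellman Updates}

The guarantees of \cite{avr} for $d_{\Pi,\mc V}$ require $\Pi$ to contain all deterministic policies and $\mc V$ to contain the resulting value functions. Under these requirements, value equivalence saves nothing in the worst case.

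\begin{theorem}\label{t:bellman}
Let $S\ge8$ and $A\ge2$. There is a prior with the following property. Suppose that $\Pi$ contains all deterministic stationary policies, and that $\mc V$ contains their value functions, at all timesteps, in the MDPs supported by the prior. Then, for every $D>0$,
\[
\mc R^{\Pi,\mc V}(D)\ge\frac{S^2A}{32}\log\frac{H}{22\sqrt D}.
\]
Conversely, $\mc R^{\Pi,\mc V}(D)\le2S^2A\log(1+8H/\sqrt D)$ for every prior, every $\Pi$ and every $\mc V\subseteq[0,H]^{\mc S}$.
\end{theorem}

\section{Consequences for Regret}\label{sec:regret}

\subsection{The Cost of Distortion}

One might hope to use a larger $D$ by sharpening the second term of \eqref{eq:avr}. That term is tight up to a constant, however VSRL breaks ties.

\begin{theorem}\label{t:linear}
Let $S\ge1$, $A\ge3$, $H\ge3$ and $0<D\le\frac14$. There is a prior under which VSRL with distortion $d_{Q^\star}$ and threshold $D$ has Bayesian regret exactly $KH\sqrt D$, for every $K$ and every choice of optimal channels and optimal policies.
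\end{theorem}

A threshold that ensures long-run regret $\Delta$ per episode for all priors must therefore satisfy $D\le\Delta^2/H^2$. Corollary \ref{c:main} then gives the following.

\begin{corollary}
Let $H\ge2^{11}$, $S\ge4H^2$, $A\ge3$ and $0<D\le\frac14$. If VSRL with distortion $d_{Q^\star}$ and threshold $D$ has Bayesian regret at most $K\Delta+o(K)$ under every prior, then
\[
\RQ(D)\ge cSA\min\big\{H,\ (H^4\log S/\Delta^2)^{1/3}\big\}.
\]
\end{corollary}

\subsection{Capacity Thresholds}

For an agent of capacity $R$, Corollary 4 of \cite{avr} takes $D=\mc D^{Q^\star}(R)$ in \eqref{eq:avr}. We can now evaluate this quantity.

\begin{corollary}\label{c:cap}
If $S\ge4H^2$ and $SA\log S\le R\le SAH$, then
\[
\overline{\mc D}^{Q^\star}(R)\asymp H^2\,(SA/R)^3\log S.
\]
\end{corollary}

In this range, the worst-case linear term of the capacity-sensitive bound has order $KH^2(SA/R)^{3/2}\sqrt{\log S}$. It falls below the trivial regret bound $KH$ at
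\[
R\asymp SAH^{2/3}(\log S)^{1/3}.
\]
By Theorem \ref{t:bellman}, the corresponding threshold for $d_{\Pi,\mc V}$ has order $S^2A\log H$ when $H$ is large.

\section{Conclusion}

We have determined how much information an approximately value-equivalent tabular model must carry under the two distortion functions of VSRL. Preserving all Bellman updates costs as much as storing the model. Preserving optimal action values costs $SA(H^2\log S/D)^{1/3}$ over a wide range of distortions, which is polynomially less than storing those values entry by entry. For large state spaces, further improvement of these rates requires assumptions on the prior or a different distortion function.

\appendix

\section{Related Work}

Judging a model by its effect on values goes back at least to value-aware model learning \cite{vaml}. It was developed into exact and approximate value equivalence in \cite{grimm20,grimm21,grimm22}. Rate-distortion targets were studied for bandits in \cite{russo,learn}, carried over to MDPs in \cite{avr}, and surveyed in \cite{cog}. The closest results to ours are the entropy estimates in the proofs of Theorems 3 and 5 of \cite{avr}, which quantize table entries at a fixed precision. Our Theorem \ref{t:bellman} shows that the first has the right order. Our Theorems \ref{t:upper} and \ref{t:lower} replace the second by the full curve.

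Other covers in the literature also count entries. Hao and Lattimore \cite{hao} use a value-based partition of logarithmic size $\wt O(SAH)$ for time-inhomogeneous MDPs, and Moradipari et al.\ \cite{mor} revise their surrogate construction. For time-homogeneous MDPs, Wang et al.\ \cite{wang} discretize the whole model. Sampling successors is another way to shrink a model, but the discounted sparsifier described in \cite{sidford} uses a number of samples per pair that is cubic in the effective horizon. We know of no earlier bound polynomially below $SA\min\{S,H\}$ at constant distortion.

Our tools have established sources. Sampling from a convex combination is Maurey's method \cite{pisier}. Combining it with a smoothness estimate is an instance of the multiplicativity of entropy numbers \cite{carl}, which accounts for the exponent when successor values are known. Splitting a vector into sparse and flat parts is standard in approximation theory. Lemma \ref{l:perc} is the perceptron argument \cite{nov}, used to bound covering numbers as in \cite{zhang}. Encoding values relative to a coarse reference resembles variance-reduced value iteration \cite{sidford}. The step specific to this paper is the use of these tools when successor values are unknown and depend on the rows being encoded.

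The carousel uses maximum-length sequences \cite{golomb}, as Hadamard multiplexing does \cite{harwit}. Chen \cite{chen} uses the time remaining in an episode to let many contexts share the same states, in a regret lower bound. The construction for Theorem \ref{t:bellman} follows the idea behind the $S^2A$ lower bound for reward-free exploration \cite{jin}, with policies in the role of reward functions.

\section{Discussion}

\paragraph{Time homogeneity.} The saving in Theorem \ref{t:upper} depends on using the same model at every step, as \cite{avr} does. Suppose instead that rewards may vary with time and that $A\ge2$. Let one action always pay $1$ and give the others independent uniform rewards. The action values then reveal all these rewards, and Fact \ref{f:slb} gives a rate of at least $cSAH$ at a small constant distortion.

\paragraph{Rate and regret.} A lower bound on the rate limits the compression of the learning target. It does not by itself bound from below the $\sqrt K$ part of an algorithm's regret. In particular, Theorem \ref{t:bellman} is consistent with the minimax regret guarantee for posterior sampling in \cite{goo}.

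\paragraph{What remains open.} We have not determined the curve when $S$ is below both $4H$ and $H^4/D^2$. We also make no claim that the surrogates of Theorem \ref{t:upper} can be computed efficiently.

\section{Proof of Theorem \ref{t:upper}}

Let $N(\delta)$ be the least number of cells in a partition of $\mathfrak M$ such that $d_{Q^\star}\le\delta^2$ between any two MDPs in the same cell. Choose one MDP from each cell of such a partition with $\delta=\sqrt D$. Mapping $\mc M^\star$ to the first representative within distortion $D$ is a measurable channel of rate at most $\log N(\sqrt D)$. It therefore suffices to bound $N$.

We have $q_1-q_0=r$ and $q_{t+1}(s,a)-q_t(s,a)=\ip{\mc T(\cdot\mid s,a)}{v_t-v_{t-1}}$. Induction gives, entrywise,
\begin{equation}\label{eq:inc}
0\le q_{t+1}-q_t\le1,\qquad 0\le v_{t+1}-v_t\le1.
\end{equation}

\begin{lemma}\label{l:split}
Let $p\in\Delta(\mc S)$ and let $k\ge1$ be an integer. Then $p=g+\mu f$, where $g\ge0$ has at most $k$ nonzero entries and $\mu=1-\|g\|_1$. Either $\mu=0$ and $f=0$, or $f$ is a probability vector with $\|f\|_\infty\le1/k$.
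\end{lemma}
\begin{proof}
Let $\theta$ be the $(k+1)$st largest entry of $p$, or $0$ if $S\le k$. Put $g=\max\{p-\theta,0\}$. The remainder $\min\{p,\theta\}$ has entries at most $\theta$ and mass at least $k\theta$. If it is nonzero, normalize it to obtain $f$.
\end{proof}

\begin{lemma}\label{l:perc}
Let $F$ be a $J\times S$ matrix whose rows have squared Euclidean norm at most $\kappa$. Let $X\subseteq\mathbb R^S$ have diameter at most $11\delta$ in the supremum norm. Then $X$ can be partitioned into at most $\exp(32\sqrt{\kappa JS})$ parts, within each of which $\|F(x-x')\|_\infty\le2\delta$.
\end{lemma}
\begin{proof}
Fix $y_0\in X$. Given $x\in X$, start from $y=y_0$. While some row or negated row $\phi$ of $F$ satisfies $\ip{\phi}{x-y}>\delta$, add $(\delta/\kappa)\phi$ to $y$. Each update reduces $\|x-y\|_2^2$ by at least $\delta^2/\kappa$. Initially this quantity is at most $121\delta^2S$, so there are at most $n=\lfloor121\kappa S\rfloor$ updates. At the end, $\|F(x-y)\|_\infty\le\delta$.

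Group the points of $X$ by their final $y$. This vector is determined by a multiset of at most $n$ signed rows, so there are at most $\binom{2J+n}{n}$ groups. For positive integers $a,b$, the inequality $\log(1+z)\le\sqrt z$ gives
\[
\log\binom{a+b}{b}\le a\log(1+b/a)+b\log(1+a/b)\le2\sqrt{ab}.
\]
Hence the logarithm of the number of groups is at most $2\sqrt{242\kappa JS}\le32\sqrt{\kappa JS}$.
\end{proof}

\begin{lemma}\label{l:main}
For every integer $k\ge1$ and every $0<\delta\le H$,
\[
\log N(11\delta)\le CSA\Big(k\log\frac{3kSH^2}{\delta}+\frac{H}{\delta\sqrt k}\Big).
\]
\end{lemma}
\begin{proof}
We first partition $\mathfrak M$ by labelling each state-action pair. We then refine the partition in order of increasing $t$.

\emph{Step 1: labels.} Fix an MDP and a pair $(s,a)$, and split $p=\mc T(\cdot\mid s,a)$ as in Lemma \ref{l:split}. Round $r(s,a)$ down to a multiple $\hat r$ of $\delta/H$. Round each entry of $g$ down to a multiple of $\delta/(kH^2)$ to obtain $\hat g$, and set $\hat\mu=1-\|\hat g\|_1\in[0,1]$. Then
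\[
\|p-\hat g-\hat\mu f\|_1\le\|g-\hat g\|_1+(\hat\mu-\mu)\le2\delta/H^2.
\]

If $f=0$, put $\hat f=0$. Otherwise let $\hat f$ be the empirical distribution of $k$ independent draws from $f$. Define $\xi(t)=\ip{f-\hat f}{v_t}$, so that $\xi(0)=0$. By \eqref{eq:inc}, each increment of $\xi$ is the error of an average of $k$ independent $[0,1]$-valued variables. Therefore
\[
\E\sum_{t=0}^{H-1}(\xi(t+1)-\xi(t))^2\le\frac H{4k},\qquad
\E\|\hat f\|_2^2\le\frac1k+\|f\|_2^2\le\frac2k.
\]
By Markov's inequality and a union bound, we may fix an outcome for which
\begin{equation}\label{eq:sample}
\sum_{t=0}^{H-1}(\xi(t+1)-\xi(t))^2\le\frac Hk,\qquad\|\hat f\|_2^2\le\frac4k.
\end{equation}
Interpolate $\xi$ linearly. The function $x\mapsto(\sqrt k/H)\,\xi(Hx)$ then belongs to the class in Fact \ref{f:bs}. So $\xi$ is uniformly within $\delta$ of a member $\hat\xi$ of a fixed set of size at most $\exp(CH/(\delta\sqrt k))$.

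The label of $(s,a)$ is $(\hat r,\hat g,\hat f,\hat\xi)$. The number of possible labels is at most
\[
(1+H/\delta)\cdot\big(S(1+kH^2/\delta)\big)^k\cdot(S^k+1)\cdot\exp\big(CH/(\delta\sqrt k)\big).
\]
Partition $\mathfrak M$ according to the labels of all $SA$ pairs. The logarithm of the number of cells obeys the bound in the lemma. Since $\|v_t\|_\infty\le H$, we also have, for $0\le t<H$,
\begin{equation}\label{eq:bell}
\Big|q_{t+1}(s,a)-\hat r-\ip{\hat g}{v_t}-\hat\mu\big(\ip{\hat f}{v_t}+\xi(t)\big)\Big|\le\frac{3\delta}H.
\end{equation}

\emph{Step 2: a condition that prevents accumulation of error.} Let $\mc M,\mc M'$ have the same labels. Let $F$ be their common $SA\times S$ matrix with rows $\hat f$. Put $e_t=v_t-v_t'$ and $E_t=\|q_t-q_t'\|_\infty$, so that $\|e_t\|_\infty\le E_t$. We claim that, for $0\le\tau<H$,
\begin{equation}\label{eq:stable}
\|Fe_t\|_\infty\le3\delta\ \text{ for all }t\le\tau
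\quad\Longrightarrow\quad
E_t\le11\delta\ \text{ for all }t\le\tau+1.
\end{equation}
At each pair, the functions $\xi$ and $\xi'$ are within $2\delta$ of each other. Subtracting the two instances of \eqref{eq:bell} gives, for $t\le\tau$,
\[
|q_{t+1}(s,a)-q'_{t+1}(s,a)|\le(1-\hat\mu)E_t+5\hat\mu\delta+\frac{6\delta}H\le\max\{E_t,5\delta\}+\frac{6\delta}H.
\]
Since $E_0=0$, induction yields $E_t\le5\delta+6\delta t/H$ for $t\le\tau+1$. This proves \eqref{eq:stable}.

\emph{Step 3: enforcing the condition.} Call a set of identically labelled MDPs \emph{good through $\tau$} if every two of its members satisfy the premise of \eqref{eq:stable}. Every cell from Step 1 is good through $0$, because $v_0=0$.

Suppose that a cell is good through $\tau<H-1$. By \eqref{eq:stable}, the vectors $v_{\tau+1}$ of its members form a set of diameter at most $11\delta$. By \eqref{eq:sample}, Lemma \ref{l:perc} applies with $J=SA$ and $\kappa=4/k$. It splits the cell into at most $\exp(64S\sqrt{A/k})$ parts, within each of which $\|Fe_{\tau+1}\|_\infty\le2\delta$.

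The rows of $F$ have $\ell_1$ norm at most $1$, and \eqref{eq:inc} gives $\|e_{t+1}-e_t\|_\infty\le1$. Thus $\|Fe_t\|_\infty\le3\delta$ for a further $\lfloor\delta\rfloor$ steps. Each part is therefore good through $\min\{\tau+1+\lfloor\delta\rfloor,H-1\}$.

After at most $\lceil H/\delta\rceil\le2H/\delta$ rounds, every cell is good through $H-1$. By \eqref{eq:stable}, the distortion within each cell is then at most $(11\delta)^2$. The rounds add at most $128S\sqrt A\,H/(\delta\sqrt k)$ to the logarithm of the number of cells, which is within the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Write $\Lambda=\Lambda_+$, $\delta=\sqrt D$ and $u=H/\delta$.

\emph{Coarse regime.} Here $\delta\ge1$, and we use the usual code for Lipschitz functions \cite{kt}. For each pair, record $\lfloor2q_t(s,a)/\delta\rfloor$ at every positive multiple $t\le H$ of $\lfloor\delta/2\rfloor+1$. There are at most $2u$ such times. By \eqref{eq:inc}, each record exceeds the previous one, initially $0$, by an integer in $\{0,\dots,4\}$. Two MDPs with the same records have action values within $\delta/2+\lfloor\delta/2\rfloor\le\delta$. Thus $\log N(\delta)\le2SAu\log5$.

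\emph{Central regime.} If $\Lambda=H$, this regime is the single point $D=1$, which has been covered. Otherwise $\Lambda=\log(3SH)$ and $\Lambda\le u\le H^{3/2}$. Apply Lemma \ref{l:main} at accuracy $\delta/11$ with
\[
k=\lceil(u/\Lambda)^{2/3}\rceil\le2(u/\Lambda)^{2/3}\le2H.
\]
The logarithm in that lemma is $\log(33kSHu)\le C\Lambda$. Hence
\[
\log N(\delta)\le CSA\big(k\Lambda+u/\sqrt k\big)\le CSA\,u^{2/3}\Lambda^{1/3}.
\]

\emph{Fine regime.} At $\delta_0=\sqrt{\Lambda/H}$ we have shown that $\log N(\delta_0)\le CSAH$. Within one cell, each of the $SAH$ action values lies in an interval of length $\delta_0$. Subdividing these intervals gives
\[
\log N(\delta)\le CSAH+SAH\log\lceil\delta_0/\delta\rceil\le CSA\,\psi_\Lambda(D).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{t:lower}}

We state the construction for arbitrary estimates of the action values, since Theorem \ref{t:long} needs this form.

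\begin{lemma}\label{l:car}
Let $n,L,\ell$ be positive integers such that $n+1$ is a power of two, $nL\ell\le H-1$ and $2^LnL\ell\le S/2$. There are a prior, a set of \emph{free} states and a function $B$ of the transition rows at the free states with the following property. Any random array $\wt q$ satisfying
\begin{equation}\label{eq:est}
\E\max_{t\in[H],\ s\text{ free},\ a}|\wt q_t(s,a)-q_t(s,a)|\le\sqrt D
\end{equation}
has
\[
\I(B;\wt q)\ge\frac{SAnL}2\log\frac{\ell}{22\sqrt{nD}}.
\]
\end{lemma}
\begin{proof}
\emph{Reward pattern.} Let $\alpha$ generate the multiplicative group of the field with $n+1$ elements. For $i\in\mathbb Z_n$, let $w_i\in\{0,1\}$ be the trace of $\alpha^i$ over $\mathbb F_2$. Define the real matrix $W_{ij}=w_{i+j}$. The maps $x\mapsto\operatorname{Tr}(\alpha^jx)$ are distinct nonzero $\mathbb F_2$-linear forms. Each equals $1$ on half of the field, and any two both equal $1$ on a quarter of it. Consequently
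\[
W^\top W=\frac{n+1}4(I+\mathbf 1\mathbf 1^\top),\qquad\|W^{-1}\|_{\mathrm{op}}\le\frac2{\sqrt n}.
\]

\emph{The MDP.} For each $z\in\{0,1\}^L$, build a cycle of $nL$ blocks with $\ell$ states each. The blocks are indexed by $(i,l)\in\{0,\dots,n-1\}\times[L]$ in lexicographic order. In block $(i,l)$, every action pays $w_iz_l$ and advances one state. The cycles use at most $S/2$ states. All remaining states are free.

Each pair $(s,a)$ with $s$ free has an independent matrix $B^{s,a}$, uniform on $[0,1]^{n\times L}$. The pair pays $0$. It draws $j\in\mathbb Z_n$ uniformly, draws independent bits $z_l$ with means $B^{s,a}_{jl}$, and moves to the first state of block $(j,1)$ on cycle $z$. The collection $B$ of these matrices is determined by the transition rows and has $N\ge SAnL/2$ entries.

\emph{Decoding.} Let $t=1+(iL+l-1)\ell$, so that $t+\ell\le H$. The difference $q_{t+\ell}(s,a)-q_t(s,a)$ is the expected reward in the $(iL+l)$th block traversed. That block is $(i+j\bmod n,\,l)$, so
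\[
q_{t+\ell}(s,a)-q_t(s,a)=\frac\ell n\sum_jw_{i+j}B^{s,a}_{jl}=\frac\ell n(WB^{s,a})_{il}.
\]
Define $Y_{il}=(n/\ell)(\wt q_{t+\ell}(s,a)-\wt q_t(s,a))$ and $\widehat B^{s,a}=W^{-1}Y$. Let $\eta$ denote the maximum in \eqref{eq:est}. Each entry of $Y-WB^{s,a}$ has magnitude at most $2n\eta/\ell$. With $\|\cdot\|_1$ the entrywise norm and $\|\cdot\|_F$ the Frobenius norm,
\[
\frac{\|\widehat B^{s,a}-B^{s,a}\|_1}{nL}\le\frac{\|\widehat B^{s,a}-B^{s,a}\|_F}{\sqrt{nL}}\le\frac2{\sqrt n}\cdot\frac{2n\eta}\ell=\frac{4\sqrt n\,\eta}{\ell}.
\]
Thus $\E\|\widehat B-B\|_1\le4N\sqrt{nD}/\ell$. Fact \ref{f:slb}, data processing and $8e<22$ give the claim when its logarithm is positive. Otherwise the claim is trivial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
By Jensen's inequality, the action values of any $\wt{\mc M}$ with expected distortion at most $D$ satisfy \eqref{eq:est}. Also $\I(\mc M^\star;\wt{\mc M})\ge\I(B;\wt q)$. It remains to choose the parameters.

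Put $u=H/\sqrt D\ge2^{12}$ and $\Lambda=\min\{H,\lfloor\log_2(S/(2H))\rfloor\}$. Then $\Lambda\ge\max\{1,\Lambda_-/3\}$. By \eqref{eq:compare}, it suffices to show that $\I(B;\wt q)\ge cSA\,\psi_\Lambda(D)$.

For a real number $m\in[1,H-1]$, set $L=\min\{\Lambda,\lfloor m\rfloor\}$ and $\ell=\lfloor(H-1)/m\rfloor$. Let $n$ be the largest integer at most $m/L$ for which $n+1$ is a power of two. Then
\[
m/3\le nL\le m,\qquad n\le\max\{1,m/\Lambda\},\qquad\ell\ge H/(4m).
\]
The size conditions of Lemma \ref{l:car} hold because $nL\ell\le H-1$ and $2^L\le S/(2H)$. Hence
\begin{equation}\label{eq:m}
\I(B;\wt q)\ge\frac{SAm}6\log\frac{u}{88m\sqrt{\max\{1,m/\Lambda\}}}.
\end{equation}

Suppose first that $H\ge256$. Let $m_0=\min\{H,\psi_\Lambda(D)\}$ and $m=m_0/256$. Since $u^{2/3}\ge256$, we have $m\in[1,H-1]$. As $256/88>e$, the logarithm in \eqref{eq:m} is at least $1+\log y$, where
\[
y=\frac{u}{m_0\sqrt{\max\{1,m_0/\Lambda\}}}.
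\]
In the coarse and central regimes, $m_0=\psi_\Lambda(D)$ and $y=1$. In the fine regime, $m_0=H$ and $y=\sqrt{\Lambda/(HD)}$. In all three cases, $\I(B;\wt q)\ge SA\,\psi_\Lambda(D)/1536$.

If $H<256$, take $m=1$. Then \eqref{eq:m} is at least $cSA\log u$, while $\psi_\Lambda(D)\le256(1+\log u)$.
\end{proof}

\section{Proof of Theorem \ref{t:long}}

\begin{proof}
For $D\ge1$ and $u=H/\sqrt D$, we have $\psi_\Lambda(D)=\min\{u,u^{2/3}\Lambda^{1/3}\}$. Since $u\le H$, capping $\Lambda$ at $H$ does not affect this minimum. The upper bound now follows from Theorem \ref{t:upper}.

For the lower bound, let $T=\lceil\varepsilon^{-2}\rceil$. Our assumptions give
\[
S/(T+1)\ge\sqrt S/2\ge\max\{4,S^{1/3}\}.
\]
If $H\le T+1$, Theorem \ref{t:lower} gives the result directly.

Otherwise, take the prior from the proof of Theorem \ref{t:lower} for horizon $T+1$ and threshold $D_0=(5\varepsilon T)^2\ge1$. This is allowed because $(T+1)/\sqrt{D_0}\ge1/(5\varepsilon)\ge2^{12}$. Put $\lambda=\lfloor(H-1)/T\rfloor\ge H/(4T)$. Slow down the cycles: each step on a cycle now advances with probability $1/\lambda$ and otherwise stays in place. Rewards and the rows at free states are unchanged, so $B$ remains a function of the MDP.

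Fix a free pair. Let $G(j)$ be its expected total reward over the first $j$ cycle states in the original MDP. Then $G$ is $1$-Lipschitz and $G(t)=q_{1+t}(s,a)$. In the slowed MDP, each reward is independent of the coin that decides the following advance. The expected total reward is therefore $\lambda$ times the expected reward on the steps that advance. For $0\le t\le T$, this gives
\[
q^{\mathrm{slow}}_{1+\lambda t}(s,a)=\lambda\,\E\,G(Z),\qquad Z\sim\operatorname{Binomial}(\lambda t,1/\lambda).
\]
It follows that
\[
\big|q^{\mathrm{slow}}_{1+\lambda t}(s,a)/\lambda-q_{1+t}(s,a)\big|\le\E|Z-t|\le\sqrt T\le\varepsilon T.
\]
Since $1+\lambda T\le H$, a surrogate for the slowed MDP with expected distortion at most $\varepsilon^2H^2$ yields estimates of the original action values at all free pairs. Their expected maximum error is at most $\varepsilon H/\lambda+\varepsilon T\le\sqrt{D_0}$, so they satisfy \eqref{eq:est} with threshold $D_0$. By the proof of Theorem \ref{t:lower}, they carry at least $cSA\min\{\varepsilon^{-1},\varepsilon^{-2/3}(\log S)^{1/3}\}$ information about $B$. Data processing completes the proof.
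\end{proof}

\section{Proof of Theorem \ref{t:bellman}}

\begin{proof}
Let $n=\lfloor S/8\rfloor\ge S/16$. Use an absorbing state with reward $1$, an absorbing state with reward $0$, and $2n$ switch states $(i,z)\in[n]\times\{0,1\}$. At a switch, action $1$ pays $1$ and leads to the first absorbing state. All other actions pay $0$ and lead to the second.

At least $S/2$ states remain, and we call them free. Each free pair has an independent vector $B^{s,a}$, uniform on $[0,1]^n$. It pays $0$ and draws $i$ uniformly. It then moves to $(i,1)$ with probability $B_i^{s,a}$ and to $(i,0)$ otherwise. Write $p_b$ for this transition row when $B^{s,a}=b$. Then
\[
\max_E|p_b(E)-p_{b'}(E)|=\|b-b'\|_1/n,
\]
where $E$ ranges over sets of switches.

Fix one MDP in the support. For each $E$, let $V_E\in\mc V$ be its value function at timestep $2$ under the policy that takes action $1$ on $E$ and action $2$ elsewhere. On the switches, $V_E=(H-1)\mathbf 1_E$.

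Given $\wt{\mc M}$ and a free pair, set $y_E=\wt r(s,a)+\ip{\wt{\mc T}(\cdot\mid s,a)}{V_E}$. The class $\Pi$ contains the constant policy $a$. With $d=d_{\Pi,\mc V}(\mc M^\star,\wt{\mc M})$, we therefore have
\[
|y_E-(H-1)p_{B^{s,a}}(E)|\le\sqrt d\qquad\text{for every }E.
\]
Let $\widehat B^{s,a}$ be the lexicographically first $b\in[0,1]^n$ minimizing $\max_E|y_E-(H-1)p_b(E)|$. The triangle inequality gives
\[
\|\widehat B^{s,a}-B^{s,a}\|_1/n\le2\sqrt d/(H-1)\le4\sqrt d/H.
\]
If $\E d\le D$, Fact \ref{f:slb} applies with $\alpha=4\sqrt D/H$ and at least $S^2A/32$ coordinates. This proves the lower bound.

For the upper bound, put $u=H/\sqrt D$. The usual volume argument covers $\Delta(\mc S)$ by at most $(1+8u)^S$ balls of $\ell_1$ radius $1/(4u)$ with centers in $\Delta(\mc S)$. Replace each transition row by a nearest center. Round each reward down to a multiple of $\sqrt D/2$, which leaves at most $1+2u$ choices. Each Bellman update of a function in $[0,H]^{\mc S}$ changes by at most $\sqrt D$. The logarithm of the number of resulting models is at most $SA(S+1)\log(1+8u)$.
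\end{proof}

\section{Proof of Theorem \ref{t:linear}}

\begin{proof}
Put $g=\sqrt D$ and $\gamma=\frac12+g$, and let $\sigma$ be a uniform sign. Every state is absorbing, and all states other than the initial state $s_0$ pay $0$. At $s_0$, action $1$ pays $\frac12+\sigma g$ and action $2$ pays $\frac12-\sigma g$. The remaining actions, which we call safe, pay $\frac12$. Thus $q_t(s_0,a)=r(s_0,a)+(t-1)\gamma$.

Consider the fixed surrogate in which the safe actions at $s_0$ pay $\gamma$ and actions $1,2$ pay $\frac12$. Its distortion is $g^2$ for both signs. So the rate-distortion function vanishes at $D$, and every optimal $\wt{\mc M}$ is independent of $\sigma$. For $a\in\{1,2\}$ and $t\in[H]$, independence gives
\[
g^2\ge\E\big(q_t(s_0,a)-\wt q_t(s_0,a)\big)^2=g^2+\E\big(t\gamma-g-\wt q_t(s_0,a)\big)^2.
\]
Hence $\wt q_t(s_0,a)=t\gamma-g$ almost surely for these two actions. The distortion is then at least $g^2$ almost surely, so it equals $g^2$ almost surely. In particular, $\wt v_t(s_0)\le t\gamma$, and $\wt v_t(s)\le g<\gamma$ for $s\ne s_0$.

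Now
\[
\ip{\wt{\mc T}(\cdot\mid s_0,1)}{\wt v_2}=\wt q_3(s_0,1)-\wt q_1(s_0,1)=2\gamma,
\]
which forces $\wt v_2(s_0)=2\gamma$. An action attaining this value must pay $\gamma$ and return to $s_0$ with probability one. Therefore $\wt v_t(s_0)=t\gamma$ for every $t$, and actions $1$ and $2$ are never optimal at $s_0$ in the surrogate.

The model that VSRL samples has the law of $\wt{\mc M}$. So VSRL plays only safe actions, loses $Hg$ and learns nothing about $\sigma$. The posterior is unchanged, and the same argument applies in every episode.
\end{proof}

\section{Proof of Corollary \ref{c:cap}}

\begin{proof}
The hypothesis implies that $\Lambda=\log S\le H$. Put $D_*=H^2\Lambda(SA/R)^3$. This threshold lies in the central regime, and $SA\,\psi_\Lambda(D_*)=R$. For $b\ge1$, the definition of $\psi_\Lambda$ gives
\[
\psi_\Lambda(bD_*)\le b^{-1/3}\psi_\Lambda(D_*),\qquad
\psi_\Lambda(D_*/b)\ge\big(1+\tfrac13\log b\big)\psi_\Lambda(D_*).
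\]
Take $b\ge2^{24}$ to be a sufficiently large universal constant. If $bD_*\le H^2$, then Theorem \ref{t:upper} and \eqref{eq:compare} give, for every prior, a channel of rate at most $R$ and distortion at most $bD_*$. If $bD_*>H^2$, a constant channel suffices. In the other direction, Corollary \ref{c:main} gives a prior with $\mc R^{Q^\star}(D_*/b)>R$. Hence $D_*/b\le\overline{\mc D}^{Q^\star}(R)\le bD_*$.
\end{proof}

\end{document}
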